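# A short proof of corrected limit theorems for recursive relative regression and its wild bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slaoui (2019) states two theorems on a recursive kernel estimator of the relative regression with a functional covariate: a pointwise limit law, and the almost sure validity of a wild bootstrap with undersmoothed bandwidths. Neither is true as printed. We correct the variance and the scale of the bootstrap multipliers, and add conditions on the inverse moments of the response. For the bootstrap we also assume a positive variance and a locally uniform bias bound. Counterexamples show that the two corrections, the moment conditions and the uniform bound cannot be omitted. For stepsizes giving positive weights, we prove both corrected theorems over the whole original range of rates, using two elementary lemmas on weighted sums. No moment expansion of a ratio and no covering argument is needed.

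*Key words:* Asymptotic normality, Functional data, Relative error, Stochastic approximation, Wild bootstrap.

*2010 MSC:* 62G08, 62G09, 62L20.

## 1. Introduction

When curves are observed one after another, it is convenient to update a regression estimator without revisiting earlier data. When the response varies widely in size, it is natural to measure errors in relative terms. The estimator of Slaoui [12] does both.

Let $(\mathcal X,Y),(\mathcal X_1,Y_1),\dots$ be independent and identically distributed, with $Y\neq0$ real and $\mathcal X$ in a semi-normed space $(\mathcal E,\|\cdot\|)$. Put $g_l(x)=\mathrm E[Y^{-l}\mid\mathcal X=x]$. The best predictor for the squared relative error is $r=g_1/g_2$ [11]. At a fixed point $\chi$ it is estimated through the recursion

$$
\hat m_{n,l}=(1-\gamma_n)\hat m_{n-1,l}+\gamma_nh_n^{-1}K\big(\|\chi-\mathcal X_n\|/h_n\big)Y_n^{-l},\qquad \hat m_{0,l}=0.\tag{1}
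$$

Throughout, the stepsizes are positive and $\gamma_n<1$ for $n\ge2$, and a ratio with zero denominator is $0$. With $\Pi_n=\prod_{k=2}^n(1-\gamma_k)$, the estimator is

$$
\hat r_n(\chi,h)=\frac{\hat m_{n,1}}{\hat m_{n,2}}
=\frac{\sum_{k\le n}\gamma_k(\Pi_kh_k)^{-1}K(\|\chi-\mathcal X_k\|/h_k)Y_k^{-1}}{\sum_{k\le n}\gamma_k(\Pi_kh_k)^{-1}K(\|\chi-\mathcal X_k\|/h_k)Y_k^{-2}}.\tag{2}
$$

For the ordinary squared loss, Ferraty et al. [4] obtained the limit law of the functional kernel estimator, and Amiri et al. [2] and Slaoui [13] studied recursive versions. Demongeot et al. [3] treated the nonrecursive relative estimator. The wild bootstrap of Härdle and Marron [7] was justified for functional covariates by Ferraty et al. [5], and for dependent data by Krebs [8]. Both works use a covering assumption.

The argument in [12] expands the mean and variance of the ratio (2), then those of its bootstrap version, and compares them. It uses six lemmas and refers to [5] for the two uniform estimates. Here we never take a moment of a ratio, and we control the pilot estimator only at the $n+1$ points where it is evaluated. Beyond two short lemmas, proved below, only textbook results are used.

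Several ingredients are borrowed. The limit in Lemma 1(a) is a form of [10, Lemma 2], the kernel computation (7) comes from [4], and the identity (8) is also used in [12]. Lemma 2 combines Bernstein's exponential method with the usual leave-one-out device. Section A.2.3 uses the classical decay-of-oscillation argument. That approximate mean value properties give Hölder continuity in doubling spaces is known; see [1].

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in Appendix A.

## 2. Assumptions and main results

**Definition 1** ([6]). A positive sequence $(v_n)$ belongs to $\mathcal{GS}(v)$ if $n(1-v_{n-1}/v_n)\to v$.

Summing logarithms shows that then $v_n=n^{v+o(1)}$ and $v_{jn}/v_n\to j^v$ for each integer $j\ge1$.

Let $B(x,t)$ denote the closed ball, and put

$$
F_x(t)=\Pr(\|\mathcal X-x\|\le t),\qquad F=F_\chi,\qquad s_n=\sqrt{F(h_n)/\gamma_n},
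$$

$$
\psi_{x,l}(t)=\mathrm E\big[g_l(\mathcal X)-g_l(x)\,\big|\,\|\mathcal X-x\|=t\big].
$$

The letter $C$ denotes a positive constant that may change from line to line. We keep the following parts of the assumptions of [12], with the same numbering.

- **(A1)** The functions $g_1,\dots,g_4$ are continuous.
- **(A2)** The functions $\psi_{\chi,1}$ and $\psi_{\chi,2}$ are differentiable at $0$.
- **(A3)** $1/2\le F_x(t)/F(t)\le2$ for $(x,t)$ near $(\chi,0)$, $t>0$.
- **(A4)** $K$ is positive and Lipschitz on $[0,1]$ and vanishes elsewhere.
- **(A5)** For $u\in[0,1]$, $F(ut)/F(t)\to\tau(u)$ as $t\downarrow0$.
- **(A6)**
  - (i) $(\gamma_n)\in\mathcal{GS}(-\gamma)$ with $\gamma\in(1/2,1]$.
  - (ii) $(h_n)\in\mathcal{GS}(-a)$ with $a\in(0,1)$.
  - (iii) $(F(h_n))\in\mathcal{GS}(-\mathcal F_a)$ with $\mathcal F_a\in(0,\gamma)$.
  - (iv) $(n\gamma_n)^{-1}\to\xi\in[0,\infty)$ and $\xi\min\{\mathcal F_a,(\gamma+\mathcal F_a)/2-a\}<1$.
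  - (v) $(b_n)\in\mathcal{GS}(-b)$ with $b\in((\gamma-\mathcal F_a)/2,a)$.
  - (vi) $(F(b_n))\in\mathcal{GS}(-\mathcal F_b)$ with $\mathcal F_b\in(0,\mathcal F_a)$.

We do not use the Hölder conditions of [12], the monotonicity of $K$, or the covering assumption (A7). Avoiding (A7) shortens the proof but does not widen its scope. Indeed, (A3) makes a ball totally bounded, so that $\mathcal E$ is separable, and even finite-dimensional modulo the null space of the semi-norm.

The additional conditions are the following.

- **(B1)** The conditional laws of $Y^{-4}$ given $\mathcal X=x$ are uniformly integrable for $x$ near $\chi$.
- **(B2)** $\mathrm E[|Y|^{-\beta}\mid\mathcal X=x]$ is bounded near $\chi$ for some $\beta>\beta_0:=4(1-\mathcal F_a)/(\gamma-\mathcal F_a)$.
- **(B3)** $|\psi_{x,l}(t)|\le Ct$ for $l\in\{1,2\}$ and $(x,t)$ near $(\chi,0)$.

Condition (B2) implies (B1), and for $\gamma=1$ it only asks for some $\beta>4$. The proofs in [12] invoke inverse moments of every order, although these are not among its assumptions. Condition (B3) holds if the differentiability assumed in [12] is understood uniformly in the centre $x$, as it is in [8].

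From now on, $r$ and $g_l$ without an argument are evaluated at $\chi$. Set

$$
M_0=K(1)-\int_0^1(uK(u))'\tau(u)\,du,\qquad M_j=K^j(1)-\int_0^1(K^j)'(u)\tau(u)\,du\quad(j=1,2),
$$

$$
\lambda_0=1-\mathcal F_a\xi,\qquad\lambda_1=1-(\mathcal F_a-a)\xi,\qquad 2\lambda_2=2-(\mathcal F_a+\gamma-2a)\xi,\tag{3}
$$

$$
\mathcal B=\frac{\psi_{\chi,1}'(0)-r\psi_{\chi,2}'(0)}{g_2},\qquad
\mathcal V=\frac{g_2-2rg_3+r^2g_4}{g_2^2},\tag{4}
$$

$$
\mu=\mathcal B\,\frac{\lambda_1M_0}{\lambda_0M_1},\qquad
\sigma^2=\mathcal V\,\frac{\lambda_1^2M_2}{2\lambda_2M_1^2}.
$$

**Theorem 1** (Pointwise limit law). *Assume (A1), (A2), (A4), (A5) and (A6)(i)–(iv).*

1. *If $s_n^2h_n^2\to c\in[0,\infty)$ and (B1) holds, then*
$$s_n\{\hat r_n(\chi,h)-r\}\xrightarrow{\mathcal D}\mathcal N(\sqrt c\,\mu,\sigma^2),$$
*where the mean is read as $0$ if $c=0$.*
2. *If $s_n^2h_n^2\to\infty$, then $h_n^{-1}\{\hat r_n(\chi,h)-r\}\to\mu$ in probability.*

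**Remark 1.** The constant $\mathcal V$ is the usual delta-method variance. In [12] its numerator is $g_2-4rg_3+3r^2g_4$, which equals $3g_2^2\mathcal V+2(g_1g_3-g_2^2)/g_2$. For $Y>0$, the Cauchy–Schwarz inequality shows that the printed variance is at least three times the true one.

### 2.1. The wild bootstrap

The pilot estimators are

$$
\hat g_{n,l}(x,b)=\frac{\sum_{j\le n}\gamma_j(\Pi_jb_j)^{-1}K(\|x-\mathcal X_j\|/b_j)Y_j^{-l}}{\sum_{j\le n}\gamma_j(\Pi_jb_j)^{-1}\mathrm EK(\|x-\mathcal X\|/b_j)}.\tag{5}
$$

*Step 1.* Independently of the data, draw independent copies $V_1,\dots,V_n$ of a variable with mean $0$ and variance $1$. The choice in [12] is the two-point law on $(1\pm\sqrt5)/2$; see [7, 9].

*Step 2.* For $l\in\{1,2\}$, define

$$
Y_k^{*-l}=\hat g_{n,l}(\mathcal X_k,b)+Y_k^{-l}V_k.\tag{6}
$$

*Step 3.* Compute $\hat r_n^*(\chi,h)$ from (2), with $Y_k^{*-l}$ in place of $Y_k^{-l}$.

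In [12], the multiplier in (6) is $\hat\varepsilon_kV_k$, where $\hat\varepsilon_k=Y_k-\hat r_n(\mathcal X_k,h)$. This counts the residual twice, since the noise enters the estimator through $Y_k^{-1}-rY_k^{-2}=Y_k^{-2}(Y_k-r)$. Deleting $\hat\varepsilon_k$ is our only change to the procedure.

**Theorem 2.** *Assume (A1)–(A6), (B2), (B3) and $\mathcal V>0$. For the scheme (6), almost surely,*

$$
\sup_{y\in\mathbb R}\Big|\Pr{}^{\mathcal S}\big(s_n\{\hat r_n^*(\chi,h)-\hat r_n(\chi,b)\}\le y\big)-\Pr\big(s_n\{\hat r_n(\chi,h)-r\}\le y\big)\Big|\to0,
$$

*where $\Pr^{\mathcal S}$ is the conditional probability given the sample.*

## 3. Counterexamples

Let $\mathcal E=\mathbb R^d$ with the maximum norm, $\chi=0$, and $K(u)=2-u$ on $[0,1]$. Let $\mathcal X$ have a positive Lipschitz density that is constant near $0$, and use the two-point multipliers. Unless stated otherwise, $d=1$, $\gamma_n=1/n$, $h_n=n^{-1/2}$ and $b_n=n^{-1/3}$.

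In each example the $g_l$ are bounded and continuous, and $\psi'_{x,1}(0)=\psi'_{x,2}(0)=0$ for all $x$. Thus (A1)–(A7) of [12] hold, the continuity of $K$ being understood on $[0,1]$. The claims are verified in Section A.3.

**Example 1** (The two corrections). Let $Y^{-1}$ be uniform on $\{1,2\}$ and independent of $\mathcal X$. Then (B1)–(B3) hold, but both theorems of [12] fail as printed.

**Example 2** (Condition (B1)). Modify Example 1 by setting $Y=|\mathcal X|$ with conditional probability $\mathcal X^4e^{-\mathcal X^2}$. Then the conclusion of Part 1 of Theorem 1 fails.

**Example 3** (Condition (B2)). Let $\gamma_n=n^{-\gamma}$ with $1/2<\gamma<1$. Let $Y$ be independent of $\mathcal X$, with $\Pr(Y^{-1}>u)=u^{-\beta_0}$ for $u\ge1$. All inverse moments of order less than $\beta_0$ are finite, but the conclusion of Theorem 2 fails. So the threshold $\beta_0$ cannot be lowered here.

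**Example 4** (Condition (B3)). Let $d=2$, $h_n=n^{-0.27}$, $b_n=n^{-0.26}$ and

$$G(u,v)=uv(u^2-v^2)^2(u^2+v^2)^{-7/4}.$$

Let $Y^{-1}\in\{1,2,3\}$ have the conditional law determined by $g_2(\cdot)=14/3$ and $g_1(\cdot)=2+\phi\,\partial_u\partial_vG$. Here $\phi$ is a smooth cut-off with small support, equal to $1$ near $0$. Then (B2) holds, but the conclusion of Theorem 2 fails.

## 4. Conclusion

After the amendments of Section 2, both theorems of [12] reduce to limit theorems for weighted sums of independent variables. The moment expansions in Propositions 1 and 2 of [12] are neither used nor asserted here. As in [12], (A6)(v) forces both bandwidths to undersmooth. Theorem 2 therefore does not address the optimality of a bandwidth selected by the bootstrap.

## A. Proofs

Say that a positive sequence $(A_n)$ has *rate* $\lambda$ if $\gamma_n^{-1}\log(A_n/A_{n-1})\to\lambda$. Rates add under multiplication. The sequence $(1/\Pi_n)$ has rate $1$, and a sequence in $\mathcal{GS}(v)$ has rate $v\xi$. Write

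$$S_n^A(Z_k)=A_n^{-1}\sum_{k\le n}\gamma_kA_kZ_k.$$

**Lemma 1.** *Let $(A_n)$ have rate $\lambda>0$.*

*(a) We have $A_n\to\infty$, $A_k\le CA_n$ for $k\le n$, and $\sum_{n>k}\gamma_n/A_n\le C/A_k$. If $z_k\to z$, then $S_n^A(z_k)\to z/\lambda$.*

*(b) Let the $Z_k$ be independent, with $\mathrm EZ_k\to z$ and $\gamma_k\mathrm EZ_k^2\to v$. If $v>0$, suppose also that $\gamma_k\mathrm E[Z_k^2;\gamma_k|Z_k|>\varepsilon]\to0$ for all $\varepsilon>0$. Then $S_n^A(Z_k)\xrightarrow{\mathcal D}\mathcal N(z/\lambda,v/(2\lambda))$.*

*Proof.* (a) Since $\sum\gamma_n=\infty$, the sequence $A_n$ eventually increases to infinity. Moreover,

$$A_n-A_{n-1}\sim\lambda\gamma_nA_n,\qquad A_{n-1}^{-1}-A_n^{-1}\sim\lambda\gamma_n/A_n.$$

The first relation gives the limit by the Stolz–Cesàro theorem. The second gives the tail bound by telescoping.

(b) Put $\bar Z_k=Z_k-\mathrm EZ_k$. By (a), the mean tends to $z/\lambda$ and the variance $S_n^{A^2}(\gamma_k\mathrm E\bar Z_k^2)$ tends to $v/(2\lambda)$. This settles the case $v=0$. Otherwise, Lindeberg's sum is at most $S_n^{A^2}(\gamma_k\mathrm E[\bar Z_k^2;C\gamma_k|\bar Z_k|>\varepsilon])$. It tends to $0$ by (a), because $\mathrm EZ_k$ is bounded and $\gamma_k\to0$. ∎

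**Lemma 2.** *Let $(A_n)$ have positive rate, and let $Z_k(x)$ be a measurable function of $(x,\mathcal X_k,Y_k)$. Suppose that, for some $\delta>0$ and all $k$ and $x$,*

$$\gamma_k|Z_k(x)|+\gamma_k\mathrm EZ_k(x)^2\le Ck^{-\delta}.$$

*Then, almost surely, $\Delta_n(x)=S_n^A(Z_k(x)-\mathrm EZ_k(x))$ tends to $0$ uniformly over $x\in\{\chi,\mathcal X_1,\dots,\mathcal X_n\}$.*

*Proof.* Choose $0<\nu\le\delta/2$ so small that $A_n'=A_nn^{-\nu}$ has positive rate. For fixed $x$,

$$n^\nu\Delta_n(x)=S_n^{A'}\big(k^\nu\{Z_k(x)-\mathrm EZ_k(x)\}\big).$$

This is a sum of independent centred terms. By Lemma 1(a), each term and the sum of their variances are bounded by $C$. Since $e^y\le1+y+Cy^2$ on bounded intervals, we get $\mathrm E\exp(n^\nu|\Delta_n(x)|)\le C$.

The same bound holds at $x=\mathcal X_i$: remove the $i$th term, which is bounded, and condition on $\mathcal X_i$. Hence the maximum over the $n+1$ points exceeds $\varepsilon$ with probability at most $Cn\exp(-\varepsilon n^\nu)$. The Borel–Cantelli lemma concludes the proof. ∎

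Finitely many terms contribute $O(1/A_n)$ to $S_n^A$. We therefore discard initial terms when applying the lemmas, and check their hypotheses only for large $k$.

### A.1. Proof of Theorem 1

Put

$$D_k=\|\mathcal X_k-\chi\|,\qquad K_k=K(D_k/h_k),\qquad p_k=F(h_k),\qquad\eta_k=Y_k^{-1}-rY_k^{-2}.$$

For a Lipschitz function $f$ on $[0,1]$, Fubini's theorem gives

$$p_k^{-1}\mathrm E[f(D_k/h_k);D_k\le h_k]=f(1)-\int_0^1f'(u)\frac{F(uh_k)}{F(h_k)}\,du.$$

Take $f(u)=K^j(u)$ and $f(u)=uK(u)$. Dominated convergence, (A1) and (A2) yield, for $j\in\{1,2\}$ and $0\le l\le4$,

$$
\frac{\mathrm E[K_k^jY_k^{-l}]}{p_k}\to M_jg_l,\qquad\frac{\mathrm E[K_k\eta_k]}{h_kp_k}\to M_0g_2\mathcal B.\tag{7}
$$

In particular $M_1,M_2>0$, by (A4).

Let $Q_n=p_n/(h_n\Pi_n)$ and $R_n=Q_n/s_n$. The sequences $Q_nh_n$, $Q_n$ and $R_n$ have rates $\lambda_0$, $\lambda_1$ and $\lambda_2$. By (A6)(iv), $\lambda_1\ge\max(\lambda_0,\lambda_2)>0$. The sequence $s_nh_n$ has rate $\lambda_0-\lambda_2$. Lemma 1(a), applied to this sequence and to its inverse, shows that $\lambda_2\ge\lambda_0$ in Part 1, with equality if $c>0$, and that $\lambda_0\ge\lambda_2$ in Part 2.

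Set $\rho_n=1/s_n$ in Part 1 and $\rho_n=h_n$ in Part 2. In both cases $Q_n\rho_n$ has positive rate. Whenever the denominator is nonzero,

$$
\frac{\hat r_n(\chi,h)-r}{\rho_n}=\frac{S_n^{Q\rho}(Z_k)}{S_n^Q(K_kY_k^{-2}/p_k)},\qquad Z_k=\frac{K_k\eta_k}{\rho_kp_k}.\tag{8}
$$

By (7) and Lemma 1(b) with $v=0$, the denominator tends to $M_1g_2/\lambda_1>0$ in probability. For the numerator, (7) gives

$$\mathrm EZ_k=\frac{h_k}{\rho_k}\{M_0g_2\mathcal B+o(1)\},\qquad\gamma_k\mathrm EZ_k^2=\frac{M_2g_2^2\mathcal V+o(1)}{(s_k\rho_k)^2}.$$

In Part 2, Lemma 1(b) applies with $v=0$. In Part 1 it applies because $\eta_k^2\le C(1+Y_k^{-4})$, so that (B1) gives

$$\gamma_k\mathrm E[Z_k^2;\gamma_k|Z_k|>\varepsilon]\le C\sup_{x\in B(\chi,h_k)}\mathrm E[\eta_k^2;C|\eta_k|>\varepsilon s_k\mid\mathcal X_k=x]\to0.$$

Slutsky's lemma yields both statements. ∎

### A.2. Proof of Theorem 2

By (A6)(v), $s_nb_n\to0$ and $s_nh_n\to0$. Hence $\lambda_2>0$, and Theorem 1 applies with $c=0$. Weak convergence to a continuous distribution function is uniform (Pólya's theorem). So it suffices to show that the conditional law tends to $\mathcal N(0,\sigma^2)$ almost surely.

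Write $\tilde g_l(x)=\hat g_{n,l}(x,b)$ and $\tilde r=\hat r_n(\chi,b)=\tilde g_1(\chi)/\tilde g_2(\chi)$. Put

$$W_{nk}=\frac{\gamma_kQ_kK_k}{Q_np_k},\qquad\text{so that}\qquad s_nW_{nk}=\frac{R_k}{R_n}\frac{K_k}{s_k}.$$

With all sums over $k\le n$, definition (6) gives

$$
s_n\{\hat r_n^*(\chi,h)-\tilde r\}=\frac{H_n+\sum c_{nk}V_k}{\sum W_{nk}\tilde g_2(\mathcal X_k)+\sum W_{nk}Y_k^{-2}V_k},\tag{9}
$$

where

$$c_{nk}=s_nW_{nk}(Y_k^{-1}-\tilde rY_k^{-2}),\qquad H_n=s_n\sum W_{nk}\{\tilde g_1(\mathcal X_k)-\tilde r\tilde g_2(\mathcal X_k)\}.$$

Let $m(x)=g_1(x)-rg_2(x)$ and, for either $l\in\{1,2\}$, let $e_n(x)=s_n|\tilde g_l(x)-g_l(x)|$. We show below that, almost surely,

$$
\sum W_{nk}\to\frac{M_1}{\lambda_1},\qquad
\sum(s_nW_{nk})^2Y_k^{-i}\to\frac{M_2g_i}{2\lambda_2}\ \ (i=2,3,4),\qquad
\max_ks_nW_{nk}(1+Y_k^{-2})\to0,\tag{10}
$$

$$
e_n(\chi)+\sum W_{nk}e_n(\mathcal X_k)\to0,\tag{11}
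$$

$$
s_n\sum W_{nk}m(\mathcal X_k)\to0.\tag{12}
$$

Fix a sample sequence with these properties. By (11), $s_n(\tilde r-r)\to0$. By (10), (11) and the continuity of $g_2(\cdot)$, the first sum in the denominator of (9) tends to $M_1g_2/\lambda_1$. The second is centred, with conditional variance $O(s_n^{-2})$.

In the numerator, $H_n$ differs from the left side of (12) by $o(1)$, so $H_n\to0$. By (10), $\sum c_{nk}^2\to M_2g_2^2\mathcal V/(2\lambda_2)$ and $\max_k|c_{nk}|\to0$. Lindeberg's theorem therefore applies to $\sum c_{nk}V_k$, and (9) tends in conditional law to $\mathcal N(0,\sigma^2)$.

#### A.2.1. Proof of (10)

Let $q=\beta/2$. The inequality in (B2) reads $(q-2)(\gamma-\mathcal F_a)/2>1-\gamma$. Hence, for small $\delta>0$, the levels $T_k=s_kk^{-\delta}$ tend to infinity and

$$
\alpha_k:=s_k^2T_k^{-q}\to0,\qquad\sum_k\gamma_k\alpha_k<\infty.\tag{13}
$$

Put $I_k=\mathbf 1\{Y_k^{-2}\le T_k\}$. By Markov's inequality, $\Pr(K_k(1-I_k)\ne0)\le Cp_kT_k^{-q}=C\gamma_k\alpha_k$. So, almost surely, $K_k=K_kI_k$ for all large $k$. For these $k$,

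$$s_nW_{nk}(1+Y_k^{-2})\le Ck^{-\delta}R_k/R_n,$$

which gives the third limit.

The first sum in (10) is $S_n^Q(K_k/p_k)$. Up to finitely many terms, the second is $S_n^{R^2}(K_k^2Y_k^{-i}I_k/p_k)$. In both cases the argument $Z_k$ satisfies $\gamma_k|Z_k|\le Ck^{-2\delta}$ and $\mathrm E|Z_k|\le C$, so Lemma 2 applies. Truncation changes $\mathrm EZ_k$ by $O(T_k^{2-q})=o(1)$. The limits now follow from (7) and Lemma 1(a).

#### A.2.2. Proof of (11)

Put $\tilde p_n=F(b_n)$, $\tilde Q_n=\tilde p_n/(b_n\Pi_n)$ and $\tilde R_n=\tilde Q_n/s_n$. For large $n$, the ball $B(\chi,b_n)$ contains at least $b_n/(Ch_n)$ disjoint balls of radius $h_n$, centred along a segment. By (A3), $Q_n/\tilde Q_n$ is therefore bounded, and its rate cannot be positive. Thus $\tilde Q$ and $\tilde R$ have positive rates.

Fix a small ball $U$ around $\chi$ and then a large $k_0$. Let $u_n(x)$ be the denominator of (5), and let $L_j(x)=s_jK(\|x-\mathcal X_j\|/b_j)/\tilde p_j$. Then

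$$e_n(x)=\frac{\tilde Q_n}{u_n(x)}\Big|S_n^{\tilde R}\big(L_j(x)Y_j^{-l}-g_l(x)\mathrm EL_j(x)\big)\Big|.$$

By (A3), (A4) and Lemma 1(a), the first factor is bounded uniformly for $x\in U$ and large $n$. The terms $j<k_0$ contribute $O(1/\tilde R_n)$ uniformly on $U$. For $j\ge k_0$ and $x\in U$, split the argument into

$$Z_j(x)=L_j(x)Y_j^{-l}I_j-g_l(x)\mathrm EL_j(x),\qquad Z_j'(x)=L_j(x)Y_j^{-l}(1-I_j),$$

and set both to zero otherwise. From (A3), (B2) and (B3),

$$\gamma_j|Z_j(x)|+\gamma_j\mathrm EZ_j(x)^2\le C\frac{p_j}{\tilde p_j},\qquad\mathrm E|Z_j'(x)|\le Cs_jT_j^{1-q}\le C\alpha_j,\qquad|\mathrm EZ_j(x)|\le C(s_jb_j+\alpha_j).$$

*The bounded part.* By (A6)(vi), Lemma 2 and Lemma 1(a), $S_n^{\tilde R}(Z_j(x))\to0$ almost surely, uniformly over $\chi,\mathcal X_1,\dots,\mathcal X_n$. This suffices because $\sum W_{nk}$ is bounded.

*The remainder.* The contribution of $Z'$ to (11) is at most a constant times

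$$\sum_{j\le n}\frac{\tilde R_j}{\tilde R_n}\gamma_j|Z_j'(\chi)|+\sum_{j,k\le n}\frac{Q_k\tilde R_j}{Q_n\tilde R_n}\,\gamma_j\gamma_k\frac{K_k}{p_k}|Z_j'(\mathcal X_k)|.$$

Each term tends to $0$ as $n\to\infty$. Only finitely many terms with $j=k$ are nonzero, since $K_k=K_kI_k$ eventually. Bound the ratios depending on $n$ by $C$ in the first sum, and by $C\min(Q_k/Q_j,\tilde R_j/\tilde R_k)$ in the second. Without its diagonal, the resulting infinite series has expectation at most

$$C\sum_j\gamma_j\alpha_j\Big(1+\sum_{k<j}\gamma_k\frac{Q_k}{Q_j}+\sum_{k>j}\gamma_k\frac{\tilde R_j}{\tilde R_k}\Big)<\infty,$$

by Lemma 1(a) and (13). Dominated convergence for series shows that the remainder tends to $0$ almost surely.

*The initial points.* For $k\ge k_0$, $W_{nk}\ne0$ implies $\mathcal X_k\in U$. For a fixed $k<k_0$ we have $s_nW_{nk}=O(1/R_n)$, so it remains to check that $\tilde g_l(\mathcal X_k)=o(R_n)$.

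Condition on $(\mathcal X_k,Y_k)$ and write (5) at $\mathcal X_k$ as $u_n^{-1}\sum_{j\le n}N_j$. The $u_j$ are nondecreasing, and positive because $\mathcal X_k$ lies in the support of its law. As $g_2(\cdot)$ is bounded near $\mathcal X_k$, we have $\mathrm E|N_j|\le C(u_j-u_{j-1})$ for large $j$. For $\varepsilon>0$, comparison with $\int u^{-1-\varepsilon}du$ shows that $\sum_j|N_j|u_j^{-1-\varepsilon}<\infty$ almost surely. Hence $\tilde g_l(\mathcal X_k)=O(u_n^\varepsilon)$. By Lemma 1(a), $u_n\le C/(b_n\Pi_n)$, and $R_n(b_n\Pi_n)^\varepsilon\to\infty$ for small $\varepsilon$. This proves (11).

#### A.2.3. Proof of (12)

If the integer $j$ satisfies $j^a>3$, then $h_{jn}\le h_n/3$ eventually. So $\tau(1/3)\ge j^{-\mathcal F_a}$, and $F(t)\ge\theta F(3t)$ for some $\theta\in(0,1)$ and all small $t$.

Let $\omega(t)=\sup_{B(\chi,t)}|m|$. For $x\in B(\chi,t)$,

$$B(\chi,t)\subset B(x,2t)\subset B(\chi,3t),$$

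so the first ball carries at least a fraction $\theta$ of the probability of the second. By (B3) and $m(\chi)=0$, the conditional mean of $m(\mathcal X)$ is $O(t)$ on the first ball and $m(x)+O(t)$ on the second. It follows that

$$\omega(t)\le Ct+(1-\theta)\omega(3t).$$

Iteration gives $\omega(t)\le Ct^\nu$ for any $\nu\in(0,1]$ with $(1-\theta)3^\nu<1$.

The left side of (12) is $S_n^R(Z_k)$ with $Z_k=s_kK_km(\mathcal X_k)/p_k$. Here $\gamma_k|Z_k|\le C/s_k$ and $\gamma_k\mathrm EZ_k^2\le Ch_k^{2\nu}$, while $\mathrm EZ_k=O(s_kh_k)\to0$ by (7). Lemmas 2 and 1(a) give (12), and Theorem 2 is proved. ∎

### A.3. Verification of the counterexamples

*Example 1.* Here $r=3/5$ and $g_2^2\mathcal V=0.16$, whereas $g_2-4rg_3+3r^2g_4=0.88$. Theorem 1 thus contradicts the printed limit law.

For the printed bootstrap, (9) holds with $\hat\varepsilon_kV_k$ in place of $V_k$. Since $\hat r_n$ is a weighted mean of responses in $\{1/2,1\}$, we have $|\hat\varepsilon_k|\le1/2$. The limits of $H_n$ and of the denominator are unchanged, but the conditional variance of the numerator is divided by at least $4$. By Fatou's lemma, every weak limit has second moment at most $\sigma^2/4$.

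*Example 2.* The continuous versions of $g_1,g_2,g_3$ keep their values at $0$, while $g_4(0)$ increases by $1$. So $\sigma^2$ increases. However, $\sum h_k^5<\infty$, so almost surely only finitely many modified responses have $K_k\ne0$. By (8), the limit law is still that of Example 1.

*Example 3.* Take $T_k=s_kk^\delta$ with $\delta>0$ small, $q$ slightly less than $\beta_0/2$, and $\alpha_k=s_kT_k^{1-q}$. Then $\alpha_k\to0$, $\sum\gamma_k\alpha_k<\infty$, and $K_k=K_kI_k$ eventually. The proof of (11) goes through, with a harmless factor $j^\delta$ in the bound on $\gamma_j|Z_j|$. Lemma 2 also shows that $\sum W_{nk}Y_k^{-2}$ is bounded. Thus, almost surely, $\tilde r\to r>0$ and the denominator of (9) is bounded.

For each $M>0$, the independent events $\{D_n\le h_n,\ Y_n^{-2}>Ms_n\}$ have probabilities of order $1/n$. Hence $\limsup|c_{nn}|=\infty$ almost surely. Given the other multipliers, one of the two values of $V_n$ makes the numerator of (9) at least $|c_{nn}|$ in modulus, and each value has probability greater than $1/4$. The conditional laws are therefore not tight, although Theorem 1 applies.

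*Example 4.* Near $0$ we have $m=\partial_u\partial_vG$. Since $G$ is odd in each variable, the integral of $m$ over a small square $B(x,t)$ near $0$ is $\sum_{\pm,\pm}G(t\pm x_1,t\pm x_2)$. It vanishes at $x=0$, so $\psi_{0,1}=0$ near $0$.

Let $\zeta,\zeta'$ be independent and uniform on $B(0,1)$. For small $t\ge t'>0$,

$$J(t,t'):=\mathrm E\,m(t\zeta+t'\zeta')=t^{-2}\,\mathrm E\,G(t+t'\zeta_1',t+t'\zeta_2')\ge t^{1/2}(t'/t)^2/C.$$

By symmetry, $J\ge0$ for all small arguments.

The proof of (11) remains valid at $\chi$. It remains valid at the $\mathcal X_k$ if $g_l(x)$ is replaced by $\mathrm E\tilde g_l(x)$. Therefore

$$H_n=s_n\sum W_{nk}\bar m_n(\mathcal X_k)+o(1),\qquad\bar m_n(x)=\mathrm E[\tilde g_1(x)-r\tilde g_2(x)].$$

The functions $\bar m_n$ are deterministic and uniformly bounded, so the leading term has bounded variance.

Now $K=\mathbf 1_{[0,1]}+\int_0^1\mathbf 1_{[0,t]}\,dt$. Up to $o(1)$ from initial terms, the mean of the leading term is thus $s_n$ times a nonnegative combination of values of $J$. In this combination, the values $J(b_j,h_k)$ with $n/2\le j,k\le n$ have total weight at least $1/C$. So the mean is at least of order

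$$s_nb_n^{1/2}(h_n/b_n)^2\asymp n^{0.08}.$$

Hence $H_n\to\infty$ in probability. The other terms of (9) behave as in Section A.2, so the bootstrap fails.
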